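# Time cells can gain almost $d$-fold by mixing $d$ independent oscillatory signals, but only a bounded factor for overdamped ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time cells are often modeled as noiseless leaky integrators that take a Laplace transform of their input. We ask whether such cells, shown $d$ independent and identically distributed signals, should ever mix them. For suitable weakly damped oscillatory signals, $4d$ mixed cells have almost $d$ times the memory and predictive capacity of any $4d$ cells that each read one signal, and no larger factor is possible. If the autocorrelation function is instead an integrable positive mixture of decaying exponentials, mixing gains nothing when there are no more cells than signals. For any number of cells, it then raises the optimal predictive capacity by at most an absolute constant factor. Predictive information behaves differently: for purely nondeterministic Gaussian signals, mixing gains at most a factor $e/(e-1)$.

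## I. Introduction

Hippocampal time cells signal how long ago an event occurred [1]. A standard model derives their responses from leaky integrators, each of which samples the Laplace transform of the past stimulus at its own forgetting rate [2]. Hsu and Marzen [3] asked which rates are best under several normative principles, including the memory and predictive capacities of Refs. [4–6].

Most of Ref. [3] concerns a scalar stimulus. An appendix gives each cell a spatial receptive field and argues that, when spatial and temporal correlations separate, the many-pixel problem roughly reduces to the one-pixel problem. It leaves the effect of the spatial component on the optimum for later work.

We consider the simplest separable stimulus, whose pixels are independent copies of one signal. *Can a population do better than to divide its cells among the pixels?* No pixel says anything about another, and all are equally valuable, so one would expect not.

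To our knowledge, this comparison has not been made. Refs. [7, 8] study the memory of reservoirs with many inputs, with gains in Ref. [8] coming from sparse or low-rank structure. Ref. [9] bounds both capacities, in discrete time, by the number of neurons times the peak of the power spectrum; such a bound does not distinguish between wirings. Mixed selectivity has been studied mainly for static codes [10, 11]. Both mixed and unmixed wirings are used in state-space sequence models [12].

We find that the answer depends on both the signal and the metric. For memory and predictive capacity, oscillatory signals can make mixing almost as good as giving every pixel its own copy of the population, provided there are at least four cells per pixel. For overdamped signals, a population has at most the summed capacities of its cells, and the gain in optimal predictive capacity is bounded. For the predictive information of purely nondeterministic Gaussian signals, a metric that Ref. [3] suggests examining, the gain is bounded whether or not the signal oscillates.

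Section II gives the model and a closed form for the capacities. Section III states the results, and the appendices contain the proofs.

## II. Setup

The stimulus $x(t)\in\mathbb R^d$ is stationary, with independent pixels $x_l$ of zero mean and unit variance. The pixels share an autocorrelation function $R$, assumed continuous and integrable, with power spectrum $S(\omega)=\int R(t)e^{-\mathrm i\omega t}dt$. Angle brackets denote expectations, and $\|u\|^2=\langle u^2\rangle$.

We call the stimulus *overdamped* if
$$R(t)=\int_0^\infty e^{-\lambda|t|}F(d\lambda) \tag{1}$$
for a probability measure $F$ on $(0,\infty)$. Examples are the overdamped Langevin signal, the power laws $(1+|t|)^{-\alpha}$ with $\alpha>1$, and the spectra $S\propto(\lambda_0^2+\omega^2)^{-\alpha/2}$ with $1<\alpha\le2$ and $\lambda_0>0$. We call it *oscillatory* if $R$ is a finite positive combination of underdamped terms $e^{-\lambda|t|}\cos\omega t$.

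### A. Mixed and segregated time cells

As in Ref. [3], cell $i$ has a real forgetting rate $s_i>0$ and a receptive field $v_i\in\mathbb R^d$:
$$f_i(t)=\int_0^\infty e^{-s_it'}\,v_i^\top x(t-t')\,dt',\qquad i=1,\dots,N .$$
A population is *segregated* if every $v_i$ is a coordinate vector.

### B. Measures of performance

Let $P$ be the orthogonal projection onto the span of $f_1(0),\dots,f_N(0)$. The memory and predictive capacities of Ref. [3] are
$$MC=\sum_{l}\int_{-\infty}^0\|Px_l(\tau)\|^2d\tau,\qquad PC=\sum_{l}\int_0^\infty\|Px_l(\tau)\|^2d\tau .$$
For given $R$, $N$ and $d$, let $PC_{\rm mix}$ be the supremum of $PC$ over all rates and receptive fields. Let $PC_{\rm seg}$ be the supremum over segregated populations, with the rates and the division among pixels both free. Define $MC_{\rm mix}$ and $MC_{\rm seg}$ likewise. The predictive information $PI$ is the mutual information between $f(0)$ and the future $\{x(t):t\ge0\}$.

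The stimulus enters the capacities through two functions,
$$r(s)=\int_0^\infty e^{-st}R(t)\,dt,\qquad b(s)=\int_0^\infty\!\!\int_0^\infty e^{-st}R(\tau)R(t+\tau)\,dt\,d\tau .$$
Let $\mathsf s,\mathsf r,\mathsf b$ be the diagonal matrices with entries $s_i,r(s_i),b(s_i)$, and put
$$G_{ij}=v_i^\top v_j,\qquad W_{ij}=\frac{G_{ij}}{s_i+s_j}.$$
Appendix A shows that linearly independent cells have
$$PC=\operatorname{tr}\left[(\mathsf rW+W\mathsf r)^{-1}(\mathsf bW+W\mathsf b-\mathsf rW\mathsf r)\right] \tag{2}$$
and obey the sum rule
$$MC-PC=2\sum_i r(s_i). \tag{3}$$
The receptive fields do not appear in Eq. (3). Rewiring independent cells therefore changes memory and prediction by the same amount. A single cell has capacities
$$pc(s)=\frac{b(s)}{r(s)}-\frac{r(s)}2,\qquad mc(s)=pc(s)+2r(s).$$

## III. Results

### A. Mixing oscillatory signals

**Theorem 1.**

(a) *For every stimulus, $PC_{\rm mix}\le\min(N,d)\,PC_{\rm seg}$ and $MC_{\rm mix}\le\min(N,d)\,MC_{\rm seg}$.*

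(b) *Let $N\ge4d$ and $\theta>0$, and fix any distinct rates $s_1,\dots,s_N$. There are an oscillatory Gaussian stimulus and receptive fields with positive entries for which this population has*
$$PC\ge(d-\theta)\,PC_{\rm seg},\qquad MC\ge(d-\theta)\,MC_{\rm seg}.$$

For $N\ge4d$, the supremum of the gain over stimuli is thus exactly $d$. The mixed population needs no tuning of its rates, which may be logarithmically spaced, while its segregated competitor is fully optimized.

The stimulus contains a faint, long-lived oscillation of frequency $\omega_0$, which accounts for almost all of the attainable predictive capacity. It is hidden beneath $M$ strong oscillations that lose their phase sooner. A segregated population must spend $2M$ cells cancelling these on every pixel that it wants to predict.

A mixed population pays that cost once. Its receptive fields are exponential in the pixel index,
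$$(v_i)_l=\big[\eta\,(s_i^2+\omega_0^2)\big]^{l-1},\qquad \eta\gg1, \tag{4}$$
and $2M+2d$ cells then recover the faint oscillation on all $d$ pixels.

Appendix B gives the proof. It also shows that the gain can approach $\lfloor N/4\rfloor$ when $4\le N<4d$. If $N\ge4d+2$, the $d$-fold gain in $PC$ survives giving each pixel, at no cost, the feedforward cell proposed in Ref. [3].

The construction borrows two ideas. Packing several problems into one polynomial at widely separated magnitudes is the device behind approximate bilinear algorithms and the failure of additivity of border rank [13, 14]. Making unwanted signals overlap by using powers of one multiplier is the idea of interference alignment [15].

### B. Mixing overdamped signals

The cells above are nearly useless alone and valuable together. Overdamped signals do not allow this.

**Theorem 2.** *For an overdamped stimulus, every population satisfies*
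$$PC\le\sum_i pc(s_i),\qquad MC\le\sum_i mc(s_i).$$
*For linearly independent cells, equality holds exactly when cells with different rates have orthogonal receptive fields. In particular, if $N\le d$, giving each cell its own pixel is optimal for any prescribed rates, and*
$$PC_{\rm mix}=PC_{\rm seg}=N\sup_s pc(s).$$

In this regime the reduction to one pixel is exact, and one-cell curves such as those computed in Ref. [3] solve the population problem. The proof, in Appendix C, rests on a trace inequality for functions of a nonsymmetric matrix.

At prescribed rates, the condition $N\le d$ cannot be dropped. With two overdamped Langevin pixels and three cells of rates $2,3,4$, a mixed wiring strictly beats every segregated one (Appendix C).

When the rates are free, we can locate the optimum for any number of cells up to an absolute constant. Assign to the octave $I_k=[2^k,2^{k+1})$, $k\in\mathbb Z$, the value
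$$w_k=\frac{F(I_k)^2}{4^k\,S(2^k)} .$$
Let $\Omega(N)$ be the largest total value of $N$ distinct (pixel, octave) pairs.

**Theorem 3.** *There is an absolute constant $\kappa$ such that, for every overdamped stimulus, every $d$ and every $N\ge2$,*
$$\kappa^{-1}\Omega(N)\le PC_{\rm seg}\le PC_{\rm mix}\le\kappa\,\Omega(N).$$

The gain is therefore at most $\kappa^2$, however many cells, pixels or time scales there are. For $N=1$ there is no gain, by Theorem 1(a). The proof is in Appendix D.

### C. Counting predictive information

Oscillations no longer permit a large gain if performance is measured in bits.

**Theorem 4.** *Let the stimulus be Gaussian and purely nondeterministic, meaning that $\int(1+\omega^2)^{-1}\log S(\omega)\,d\omega>-\infty$.*

(a) *The predictive information of a population is at most the sum of the predictive informations of its cells. If $N\le d$, giving each cell its own pixel is optimal for any prescribed rates.*

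(b) *Take any population, with predictive information $PI$. Keep its rates, and rewire each cell to one pixel chosen uniformly and independently. The expected predictive information is then at least*
$$\left[1-(1-1/d)^d\right]PI\ \ge\ (1-1/e)\,PI .$$

Mixing thus gains at most a factor $e/(e-1)\approx1.58$, even on the stimuli of Theorem 1. The proof is in Appendix E.

## IV. Discussion

Independence of the pixels does not by itself reduce the many-pixel problem to the one-pixel problem. The reduction can lose the largest possible factor. For overdamped input, it is exact when $N\le d$, and it gives the optimal predictive capacity within a constant factor otherwise. Ref. [3] found that oscillations change which forgetting rates are best for memory. They also change how the cells should be wired.

Theorem 1 should be read with care. Its construction uses very weak damping, a wide range of synaptic weights and a noiseless readout. It shows what the model permits, and we do not claim that the hippocampus works this way. The comparison is also among cells with real forgetting rates. Segregated recurrent circuits that can resonate are a different competitor.

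Two questions remain. The constant in Theorem 3 is far from optimized, and we do not know whether $PC_{\rm mix}=PC_{\rm seg}$ for all overdamped stimuli when $N>d$. We also do not know whether Theorem 2 extends to every spectrum that decreases with $|\omega|$. In particular, the autocorrelation $1/(1+|t|^\alpha)$ used in Ref. [3] is not of the form (1) when $\alpha>1$, so Theorems 2 and 3 do not cover it.

## References

[1] H. Eichenbaum, Nat. Rev. Neurosci. **15**, 732 (2014).

[2] M. W. Howard et al., J. Neurosci. **34**, 4692 (2014).

[3] A. Hsu and S. E. Marzen, "Time cells might be optimized for predictive capacity, not redundancy reduction or memory capacity," arXiv:2010.00504.

[4] H. Jaeger, *Short term memory in echo state networks*, GMD Report 152 (2002).

[5] M. Hermans and B. Schrauwen, Neural Netw. **23**, 341 (2010).

[6] S. Marzen, "The difference between memory and prediction in linear recurrent networks," arXiv:1706.09382.

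[7] M. Hermans and B. Schrauwen, "Memory in reservoirs for high dimensional input," Proc. IJCNN (2010).

[8] A. Charles, D. Yin and C. Rozell, "Distributed sequence memory of multidimensional inputs in recurrent networks," arXiv:1605.08346.

[9] L. Gonon, L. Grigoryeva and J.-P. Ortega, Physica D **414**, 132721 (2020).

[10] M. Rigotti et al., Nature **497**, 585 (2013).

[11] A. G. Subramaniam, V. Wang, M. Li, B. S. Ruben and C. Pehlevan, arXiv:2612.05311.

[12] J. T. H. Smith, A. Warrington and S. W. Linderman, "Simplified state space layers for sequence modeling," ICLR (2023).

[13] D. Bini, M. Capovani, F. Romani and G. Lotti, Inf. Process. Lett. **8**, 234 (1979).

[14] A. Schönhage, SIAM J. Comput. **10**, 434 (1981).

[15] V. R. Cadambe and S. A. Jafar, IEEE Trans. Inf. Theory **54**, 3425 (2008).

[16] R. Mathias, SIAM J. Matrix Anal. Appl. **13**, 640 (1992).

[17] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Ch. 7.

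[18] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem* (Academic Press, 1976).

[19] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge, 2013), Sec. 7.8.

[20] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, SIAM J. Comput. **40**, 1740 (2011).

## Appendix A: Derivation of the sum rule

Write $r_i=r(s_i)$ and $b_i=b(s_i)$. Splitting the following integral at $t=t'$ gives the covariance of the cells:
$$C_{ij}=G_{ij}\int_0^\infty\!\!\int_0^\infty e^{-s_it-s_jt'}R(t-t')\,dt\,dt'=(r_i+r_j)W_{ij}.$$
The matrix $W$ is the Gram matrix of the functions $v_ie^{-s_it}$ on $t\ge0$. For linearly independent cells, both $C$ and $W$ are positive definite.

Next, $\langle f_i(0)x(\tau)\rangle=v_i\phi_i(\tau)$, where $\phi_i(\tau)=\int_0^\infty e^{-s_it}R(t+\tau)\,dt$. Hence
$$PC=\operatorname{tr}C^{-1}D^+,\qquad MC=\operatorname{tr}C^{-1}D^-,\qquad D^\pm_{ij}=G_{ij}\int_{\pm\tau>0}\phi_i\phi_j\,d\tau .$$
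The function $\phi_i$ vanishes at $\pm\infty$ and satisfies $\phi_i(0)=r_i$ and $\phi_i'=s_i\phi_i-R$. Moreover,
$$\int_0^\infty R\phi_i\,d\tau=b_i,\qquad\int_{-\infty}^0R\phi_i\,d\tau=b_i+r_i^2 ,$$
where the last two terms come from $t<|\tau|$ and $t>|\tau|$, respectively. Integrating $(\phi_i\phi_j)'$ over each half-line yields
$$D^+_{ij}=(b_i+b_j-r_ir_j)W_{ij},\qquad D^-_{ij}-D^+_{ij}=(r_i+r_j)^2W_{ij}.$$
The first identity gives Eq. (2). The second says that $D^--D^+=\mathsf rC+C\mathsf r$, which gives Eq. (3). Dependent cells can always be discarded first, since this changes neither capacity.

We will also use a frequency-domain description. A readout $u=\sum_ic_if_i(0)$ has transfer function $g(z)=\sum_ic_iv_i/(z+s_i)$. Define
$$\mathcal Q(u)=\int_0^\infty|\langle u\,x(\tau)\rangle|^2d\tau .$$
Then $PC=\sum_j\mathcal Q(u_j)$ for any orthonormal basis $u_j$ of the readouts. By Plancherel's theorem,
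$$\|u\|^2=\int|g(\mathrm i\omega)|^2S\,\frac{d\omega}{2\pi},\qquad \mathcal Q(u)\le\int|g(\mathrm i\omega)|^2S^2\,\frac{d\omega}{2\pi}. \tag{A1}$$
The capacities of a segregated population are the sums of those of its pixels.

## Appendix B: Proof of Theorem 1

**The upper bound.** Put all $N$ rates of a given population on one pixel, and call the resulting space of readouts $U$. Its capacity $PC(U)$ is at most $PC_{\rm seg}$. The original readouts form a subspace, of dimension at most $N$, of the orthogonal sum of $d$ copies of $U$. On that sum, the nonnegative form $\mathcal Q$ has trace $d\,PC(U)$ and largest eigenvalue at most $PC(U)$. This proves (a) for $PC$, and the argument for $MC$ is identical.

**The stimulus.** Let $M=\lfloor N/2\rfloor-d\ge d$, so that
$$2M+2d\le N\le4M+1 .$$
Take $\delta,\epsilon\in(0,\frac14)$ and $R(t)=\sum_{k=0}^Ma_ke^{-\lambda_k|t|}\cos\omega_kt$, where $\omega_k=k+2$ and
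$$a_0=\delta,\quad\lambda_0=\epsilon\delta^2,\qquad a_k=\frac{1-\delta}M,\quad\lambda_k=\epsilon\quad(k\ge1).$$
Put $\Lambda=a_0/(2\lambda_0)=1/(2\epsilon\delta)$.

We realize the pixels as $x_l=\sum_k\sqrt{a_k}\operatorname{Re}Z_{lk}$. The $Z_{lk}$ are independent stationary solutions of
$$dZ=(-\lambda_k+\mathrm i\omega_k)Z\,dt+\sqrt{2\lambda_k}\,(dB+\mathrm i\,dB'),$$
with $B,B'$ independent Brownian motions. Write $Z_{lk}(0)=\xi_{lk}+\mathrm i\zeta_{lk}$. All the $\xi_{lk}$ and $\zeta_{lk}$ are independent standard Gaussians.

Given the past of every $Z_{lk}$, the conditional mean of $x_l(\tau)$ for $\tau\ge0$ is
$$\hat x_l(\tau)=\sum_k\sqrt{a_k}\,e^{-\lambda_k\tau}(\xi_{lk}\cos\omega_k\tau-\zeta_{lk}\sin\omega_k\tau). \tag{B1}$$
Any population has $Px_l(\tau)=P\hat x_l(\tau)$. The $k=0$ term of Eq. (B1) has integrated variance $\Lambda$, and the other terms together have at most $\delta\Lambda$. Thus no pixel contributes more than $(1+\delta)\Lambda$ to $PC$.

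**Segregated populations.** At most one pixel has more than $2M$ cells. Let $u$ be a unit-variance readout from any other pixel. Its transfer function is $g=p/q$, where $p$ is a real polynomial of degree at most $2M-1$ and $q$ is a product of at most $2M$ factors $z+s_i$.

For each $k\ge1$, the measure $S\,d\omega/2\pi$ gives the interval $|\omega-\omega_k|\le\frac14$ mass at least $a_k/4\ge1/(8M)$. By Eq. (A1), this interval contains a point $\omega_k'$ with $|g(\pm\mathrm i\omega_k')|^2\le8M$.

The $2M$ points $\pm\omega_k'$ are at least $\frac12$ apart and lie in the band $\mathcal B=\{1\le|\omega|\le M+3\}$. Across this band, $|q(\mathrm i\omega)|$ varies by a factor of at most $(M+3)^{2M}$, whatever the rates. Lagrange interpolation of $p$ therefore gives
$$|g(\mathrm i\omega)|^2\le c_M\qquad(\omega\in\mathcal B),$$
where $c_M$ depends only on $M$.

Split $S=S_0+S_1$, where $S_0$ is the spectrum of the $k=0$ mode. Mode $k$ has spectrum $a_k\sum_\pm\lambda_k/(\lambda_k^2+(\omega\pm\omega_k)^2)$, so
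$$S_0\le4\Lambda,\qquad\int S_0\frac{d\omega}{2\pi}=\delta,\qquad S_0\le\delta\Lambda\ \text{ off }\mathcal B,\qquad S_1\le4\delta\Lambda .$$
Since $S^2\le S_0^2+2S_1S$, Eq. (A1) gives $\mathcal Q(u)\le(4c_M+1+8)\,\delta\Lambda$. Summing over orthonormal readouts and adding the one remaining pixel,
$$PC_{\rm seg}\le\big[1+\delta+N(4c_M+9)\delta\big]\Lambda . \tag{B2}$$

**The mixed population.** Use the receptive fields (4), and write $y(s)=s^2+\omega_0^2$ and $\Pi(s)=\prod_{k=0}^M(s^2+\omega_k^2)$. Define the random polynomials
$$p_l(s)=\Pi(s)\sum_k\sqrt{a_k}\,\frac{\xi_{lk}s+\zeta_{lk}\omega_k}{s^2+\omega_k^2},\qquad\Phi(s)=\sum_{l=1}^d(\eta\,y(s))^{l-1}p_l(s).$$
The degree of $\Phi$ is at most $2M+2d-1\le N-1$.

For $t\ge0$, the variable $\operatorname{Re}Z_{lk}(-t)$ differs from $\xi_{lk}\cos\omega_kt+\zeta_{lk}\sin\omega_kt$ by a variable of variance $2(1-e^{-\lambda_kt})\le2\epsilon t$. Taking Laplace transforms,
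$$\big\|f_i(0)-\Phi(s_i)/\Pi(s_i)\big\|=O(\sqrt\epsilon).$$
By interpolation at the $N$ distinct rates, every coefficient of $\Phi$ lies within $O(\sqrt\epsilon)$ of a readout. The implied constants depend on $\eta$ and the rates, but not on $\epsilon$.

Every polynomial has a unique expansion $p=\sum_jy^j[p]_j$ whose digits $[p]_j$ have degree at most one. For $\Phi$, this gives
$$\eta^{1-l}[\Phi]_{l-1}=[p_l]_0+\sum_{j=1}^{l-1}\eta^{-j}[p_{l-j}]_j ,$$
and the leading term is
$$[p_l]_0=\sqrt\delta\,(\xi_{l0}s+\zeta_{l0}\omega_0)\prod_{k\ge1}(\omega_k^2-\omega_0^2).$$
The coefficients of the remaining terms have norm $O(1/\eta)$, independently of $\epsilon$.

Given $\delta$, choose $\eta$ large and then $\epsilon$ small, so that every $\xi_{l0}$ and $\zeta_{l0}$ lies within $\delta/2$ of a readout. The triangle inequality applied to Eq. (B1) now gives
$$PC\ge d\,(1-\delta-\sqrt\delta)^2\Lambda . \tag{B3}$$
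Equations (B2) and (B3) prove the claim for $PC$ once $\delta$ is small.

For this stimulus,
$$0<r(s)=\sum_k\frac{a_k(s+\lambda_k)}{(s+\lambda_k)^2+\omega_k^2}\le\frac14 .$$
By Eq. (3), every population has $0\le MC-PC\le N/2$. Since $\Lambda\to\infty$ as $\delta\to0$, the claim for $MC$ follows. ∎

**Two variants.** Equation (B2) does not depend on the number of pixels. When $4\le N<4d$, we may therefore apply the construction to $\lfloor N/4\rfloor$ of them.

Now suppose that each $x_l(0)$ is also available as a readout. The bound on $\mathcal Q(u)$ still holds for pixels with at most $2M-1$ cells, because $p$ then has degree at most $2M-1$. If $N\ge4d+2$, then $N\le4M-1$, so at most one pixel has more cells than this. Equations (B2) and (B3) remain valid.

## Appendix C: Proof of Theorem 2

Write $\operatorname{Sym}X=(X+X^\top)/2$, and let $\preceq$ be the positive semidefinite order. We use the standard fact [16] that
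$$\operatorname{Sym}L\succ0\quad\Longrightarrow\quad\operatorname{Sym}(L^{-1})\preceq(\operatorname{Sym}L)^{-1}. \tag{C1}$$

**Lemma.** *Let $A$ be a real square matrix with $\operatorname{Sym}A\succeq0$. Put $Y_\lambda=(A+\lambda)^{-1}$, $X=\int Y_\lambda F(d\lambda)$ and $H=\operatorname{Sym}X$. Then $H\succ0$, and for every $\mu>0$,*
$$\operatorname{tr}\big[H^{-1}\operatorname{Sym}(XY_\mu)\big]\le\operatorname{tr}Y_\mu .$$

*Proof.* Let $H_\lambda=\operatorname{Sym}Y_\lambda=Y_\lambda^\top(\operatorname{Sym}A+\lambda)Y_\lambda$. This is positive definite, and hence so is $H$.

Fix $\lambda\ne\mu$, and put $\Delta=\lambda-\mu$ and $L=(A+\lambda)Y_\mu=I+\Delta Y_\mu$. Then $L^{-1}=I-\Delta Y_\lambda$, and
$$I+\Delta H_\mu=\operatorname{Sym}L=Y_\mu^\top\big[A^\top A+(\lambda+\mu)\operatorname{Sym}A+\lambda\mu\big]Y_\mu\succ0 .$$
Equation (C1) gives
$$\Delta H_\lambda\succeq\Delta H_\mu(I+\Delta H_\mu)^{-1}. \tag{C2}$$

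Let $y_1\le y_2\le\cdots$ be the eigenvalues of $H_\mu$. Multiply Eq. (C2) by the positive number $(1+\Delta y_j)/\Delta^2$, and use $Y_\lambda Y_\mu=(Y_\mu-Y_\lambda)/\Delta$. For either sign of $\Delta$, we obtain
$$y_jH_\lambda-\operatorname{Sym}(Y_\lambda Y_\mu)=\frac{(1+\Delta y_j)H_\lambda-H_\mu}{\Delta}\succeq H_\mu(y_j-H_\mu)(I+\Delta H_\mu)^{-1}.$$
The right side is nonnegative on the span $E_j$ of the first $j$ eigenvectors of $H_\mu$. The left side is therefore nonnegative on $E_j$, and by continuity this also holds at $\lambda=\mu$.

The subspace $E_j$ does not depend on $\lambda$. Integrating against $F$ shows that $y_jH-\operatorname{Sym}(XY_\mu)$ is nonnegative on $E_j$. By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $H^{-1}\operatorname{Sym}(XY_\mu)$ is at most $y_j$. Summing over $j$ proves the lemma. ∎

**Proof of the theorem.** We may assume that the cells are independent, since $pc$ and $mc$ are nonnegative. For an overdamped stimulus,
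$$r(z)=\int\frac{F(d\lambda)}{z+\lambda},\qquad b(z)=\int\frac{r(\lambda)F(d\lambda)}{z+\lambda}.$$
The function $r$ has no zeros off $(-\infty,0]$, so $\psi=b/r$ is analytic there. On the positive axis, $0<\psi\le r(0)$. For $\operatorname{Im}z>0$, symmetrizing in $\lambda$ and $\lambda'$ gives
$$\operatorname{Im}\big[b(z)\overline{r(z)}\big]=\frac{\operatorname{Im}z}2\iint\frac{(r(\lambda)-r(\lambda'))(\lambda-\lambda')}{|z+\lambda|^2|z+\lambda'|^2}F(d\lambda)F(d\lambda')\le0,$$
because $r$ is decreasing. Thus $\operatorname{Im}\psi\le0$ in the upper half-plane.

A function that is analytic off $(-\infty,0]$, positive on $(0,\infty)$ and has nonpositive imaginary part in the upper half-plane has a Stieltjes representation [17]:
$$\psi(z)=c+\int_{[0,\infty)}\frac{\sigma(d\mu)}{z+\mu},\qquad c\ge0,\quad\sigma\ge0 .$$
Here $\sigma$ has no atom at zero, because $\psi$ is bounded on the positive axis.

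Set $A=W^{-1/2}\mathsf sW^{1/2}$. Since $\mathsf sW+W\mathsf s=G\succeq0$, we have $\operatorname{Sym}A\succeq0$. Write $X=r(A)=H+K$, with $H$ symmetric and $K$ antisymmetric. Equation (2) becomes
$$PC=\operatorname{tr}\big[H^{-1}\operatorname{Sym}(X\psi(A))\big]-\tfrac12\operatorname{tr}\big[X^\top H^{-1}X\big].$$
By the lemma and the representation of $\psi$, the first trace is at most $\operatorname{tr}\psi(A)=\sum_i\psi(s_i)$. The second equals $\operatorname{tr}H+\operatorname{tr}(K^\top H^{-1}K)$, and $\operatorname{tr}H=\sum_ir(s_i)$. Hence
$$PC\le\sum_ipc(s_i)-\tfrac12\operatorname{tr}(K^\top H^{-1}K).$$

Equality in the theorem forces $K=0$, which means $\mathsf rW=W\mathsf r$. As $r$ is strictly decreasing, $G_{ij}=0$ whenever $s_i\ne s_j$. Conversely, that condition gives $A=\mathsf s$, and equality follows. Equation (3) transfers both statements to $MC$. ∎

**Three cells on two pixels.** For $R=e^{-\lambda|t|}$, Appendix A gives $C=\mathsf r(G+2\lambda W)\mathsf r$ and $D^+=\mathsf rG\mathsf r/(2\lambda)$. Therefore
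$$PC=\frac1{2\lambda}\sum_a\frac{\nu_a}{\nu_a+\lambda},$$
where the $\nu_a$ are the eigenvalues of $W^{-1}G/2$. At most $d$ are nonzero, and they sum to $\sum_is_i$. In a segregated population, the nonzero ones are the sums of the rates on each pixel. By concavity, the best segregated choice for rates $2,3,4$ on two pixels is $(\nu_1,\nu_2)=(4,5)$.

Now let $n=(\sqrt5,\sqrt3,1)^\top/3$ and $E=\frac92(I-nn^\top)$. The diagonal of $E$ is $2,3,4$, so the lower triangular matrix with symmetric part $E$ equals $T^{-1}\mathsf sT$ for some real $T$. The rank-two matrix $G=2TET^\top$ is the Gram matrix of three receptive fields in $\mathbb R^2$. It has $W=TT^\top$, so $(\nu_1,\nu_2)=(\frac92,\frac92)$, which is strictly better.

## Appendix D: Proof of Theorem 3

Write $F_k=F(I_k)$ and $S_k=S(2^k)$. The spectrum is
$$S(\omega)=\int\frac{2\lambda}{\lambda^2+\omega^2}F(d\lambda).$$
This gives $w_k\le\frac542^{-k}F_k$, so the $w_k$ are summable. It also shows that $S$ decreases with $|\omega|$ while $\omega^2S$ increases. Hence, for every $a>0$,
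$$S(a)\frac{a^2}{a^2+\omega^2}\le S(\omega)\le S(a)\frac{a^2+\omega^2}{\omega^2}. \tag{D1}$$
For $\tau\ge0$, a readout has $\langle u\,x(\tau)\rangle=\int g(\lambda)e^{-\lambda\tau}F(d\lambda)$, so
$$\mathcal Q(u)=\iint\frac{g(\lambda)^\top g(\lambda')}{\lambda+\lambda'}F(d\lambda)F(d\lambda'). \tag{D2}$$

**Upper bound.** On $I_k\times I_{k'}$, we have $(\lambda+\lambda')^{-1}\le2^{-(k+k')/2}2^{-|k-k'|/2}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
$$\mathcal Q(u)\le6\sum_k2^{-k}\Big(\int_{I_k}|g|\,dF\Big)^2\le6\sum_k2^{-k}F_k\int_{I_k}|g|^2dF .$$
Sum this over orthonormal readouts with transfer functions $g_j$, omitting octaves with $F_k=0$:
$$PC\le6\sum_kw_kn_k,\qquad n_k=\frac{2^kS_k}{F_k}\int_{I_k}\sum_j|g_j|^2dF .$$

To bound the $n_k$, use Cauchy's formula in the right half-plane:
$$g(\lambda)=\int g(\mathrm i\omega)\chi_\lambda(\omega)\frac{d\omega}{2\pi},\qquad\chi_\lambda(\omega)=\frac{8\lambda^2\,\mathrm i\omega}{(\lambda+\mathrm i\omega)^3(\lambda-\mathrm i\omega)} .$$
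Put $\rho_\lambda(\omega)=\lambda^2\omega^2/(\lambda^2+\omega^2)^2$, so that $\rho_\lambda\le\min(\frac14,\lambda^2/\omega^2,\omega^2/\lambda^2)$. Equation (D1) gives
$$\int\frac{|\chi_\lambda|^2}{\rho_\lambda S}\frac{d\omega}{2\pi}\le\frac{32}{\lambda S(\lambda)} .$$
Bessel's inequality in each of the $d$ coordinates, and the Cauchy–Schwarz inequality, give respectively
$$\lambda S(\lambda)\sum_j|g_j(\lambda)|^2\le8d,\qquad\lambda S(\lambda)|g_j(\lambda)|^2\le32\int|g_j(\mathrm i\omega)|^2\rho_\lambda S\,\frac{d\omega}{2\pi}.$$

For $\lambda\in I_k$, we have $2^kS_k\le2\lambda S(\lambda)$. For every $\omega$, we also have $\sum_k\sup_{\lambda\in I_k}\rho_\lambda(\omega)\le2$. It follows that $n_k\le16d$ and $\sum_kn_k\le128N$.

The numbers $n_k/128$ are thus at most $d$ and sum to at most $N$. Under these constraints, a weighted sum is largest when the most valuable octaves are filled first. Hence $PC\le768\,\Omega(N)$.

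**Lower bound.** Choose the $\lfloor N/2\rfloor$ most valuable (pixel, octave) pairs. Their total value is at least $\Omega(N)/3$. For each pair, place cells with rates $2^k$ and $2^{k+1}$ on that pixel. These supply a readout $u$ with transfer function
$$g(z)=\sqrt{\frac{2^k}{S_k}}\;\frac z{(z+2^k)(z+2^{k+1})} .$$
This function is positive on $(0,\infty)$ and at least $(2^kS_k)^{-1/2}/6$ on $I_k$. By Eq. (D2), $\mathcal Q(u)\ge w_k/144$.

By Eq. (D1), $|g(\mathrm i\omega)|^2S\le2^k/(\omega^2+4^k)$. Readouts for octaves $k,k'$ on the same pixel therefore have covariance at most
$$\int\frac{2^{(k+k')/2}}{\sqrt{(\omega^2+4^k)(\omega^2+4^{k'})}}\frac{d\omega}{2\pi}\le(1+|k-k'|)\,2^{-|k-k'|/2}$$
in absolute value. Readouts on different pixels are uncorrelated.

Bounding row sums shows that the Gram matrix of all these readouts has norm at most an absolute constant $\gamma$. Consequently $\sum u\otimes u\preceq\gamma P$, and
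$$PC\ge\frac1\gamma\sum\mathcal Q(u)\ge\frac{\Omega(N)}{432\,\gamma}.\qquad∎$$

## Appendix E: Proof of Theorem 4

For a finite set $T$ of rates, let $J(T)$ be the predictive information of cells with those rates on one pixel. We first show that every population satisfies, for every $T$,
$$PI\le d\,J(T)+\sum_{i=1}^N\big[J(T\cup\{s_i\})-J(T)\big]. \tag{E1}$$

**Conditioning on the future.** Apply the canonical moving-average representation of a purely nondeterministic Gaussian process [18] to one pixel in reversed time. It gives $x_l(t)=\int_t^\infty k(t'-t)\,dB(t')$, where the increments of $B$ on $[0,\infty)$ carry the same information as the future of $x_l$. The Laplace transform $h$ of $k$ has no zeros in the right half-plane.

After regression on the future, a cell of rate $s$ has residual $h(s)\int_{-\infty}^0e^{st'}dB(t')$. The conditional covariance of two cells on this pixel is therefore $h(s)h(s')/(s+s')$.

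Conditioning on one more cell, of rate $a$, takes a Schur complement. We use the identity
$$\frac1{s+s'}-\frac{2a}{(s+a)(s'+a)}=\frac{s-a}{s+a}\cdot\frac{s'-a}{s'+a}\cdot\frac1{s+s'} . \tag{E2}$$
Given the future and the cells with rates in $T$, the covariance is then
$$\frac{h_T(s)h_T(s')}{s+s'},\qquad h_T(s)=h(s)\prod_{a\in T}\frac{s-a}{s+a}.$$
In particular, every cell with a rate outside $T$ has positive conditional variance.

**Conditioning on the cells alone.** Given only the cells with rates in $T$, we claim that the covariance has the form
$$\frac{\alpha(s)\beta(s')+\beta(s)\alpha(s')}{s+s'}$$
for real functions $\alpha,\beta$. For $T=\emptyset$, take $\alpha=r$ and $\beta=1$.

To add a new rate $a$, note that $\alpha(a)\beta(a)>0$. Rescale $\alpha$ and $\beta$ reciprocally so that $\alpha(a)=\beta(a)$. With $e_\pm=(\alpha\pm\beta)/\sqrt2$, the numerator is $e_+(s)e_+(s')-e_-(s)e_-(s')$, and $e_-(a)=0$. By Eq. (E2), the Schur complement multiplies $e_+(s)$ by $(s-a)/(s+a)$ and leaves $e_-$ unchanged. This proves the claim.

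**Proof of Eq. (E1).** Add to the population a bank containing every rate in $T$ on every pixel. The bank has predictive information $d\,J(T)$. By the chain rule, it suffices to bound the information between the original cells and the future, given the bank.

Discard the cells whose rates lie in $T$, and then any dependent cells. This leaves that information unchanged, and the corresponding terms of Eq. (E1) are nonnegative. Regard $\alpha,\beta,h_T$ as diagonal matrices of values at the remaining rates. Since the pixels are independent, the conditional information is
$$\frac12\log\frac{\det(\alpha W\beta+\beta W\alpha)}{\det(h_TWh_T)} .$$

The Ostrowski–Taussky inequality [19] states that $\det\operatorname{Sym}X\le|\det X|$ whenever $\operatorname{Sym}X\succ0$. Apply it to $X=2\alpha W\beta$. The factors $\det W$ cancel, leaving the bound
$$\sum_i\frac12\log\frac{2\alpha(s_i)\beta(s_i)}{h_T(s_i)^2}.$$
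The same formula for one cell shows that the $i$th term is $J(T\cup\{s_i\})-J(T)$. This proves Eq. (E1), and $T=\emptyset$ gives part (a).

**Random rewiring.** The last step is a differential-inequality argument familiar from submodular maximization [20]. Select each cell independently with probability $p$. Let $T$ be the set of selected rates, and let $\varphi(p)$ be the expectation of $J(T)$. Differentiating the selection probabilities gives
$$(1-p)\,\varphi'(p)=\sum_i\big\langle J(T\cup\{s_i\})-J(T)\big\rangle\ge PI-d\,\varphi(p),$$
where the inequality is Eq. (E1).

Hence $(1-p)^{-d}\,[PI-d\,\varphi(p)]$ is nonincreasing on $[0,1)$. Since $\varphi(0)=0$ and $\varphi$ is continuous,
$$d\,\varphi(p)\ge\big[1-(1-p)^d\big]PI\qquad(0\le p\le1).$$
Under random rewiring, a given pixel receives each cell independently with probability $1/d$. The expected predictive information is therefore $d\,\varphi(1/d)$, which proves part (b). ∎
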